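\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage{cite}

\def\RR{\mathbb R}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bgamma}{{\boldsymbol{\gamma}}}
\newcommand{\beps}{{\boldsymbol{\epsilon}}}
\newcommand{\bPsi}{{\boldsymbol{\Psi}}}
\newcommand{\N}{{\cal N}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\OPT}{\mathrm{OPT}}
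\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tow}{tow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Greedy SNR Ranking for Gaussian Latent Factor Models: An Iterated-Logarithm Budget and a Worst-Case Information Ratio Between 0.68 and 0.69}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranking the features once and keeping a prefix is a convenient form of feature selection, but the prefix may be worse than the best subset.
This paper determines how much worse it can be for the greedy ranking by conditional signal-to-noise ratio (SNR).
The setting is a Gaussian latent factor model with known parameters and independent noise, and a subset is judged by its mutual information with the factors.
With $r$ factors and $q=\min\{m,r\}$, the first $q\log^*q+7m$ ranked features always carry at least as much information as the best $m$ features, while the first $q(\log^*q-4)$ may not.
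Here $\log^*$ is the iterated logarithm.
When only $m$ features are kept, the worst-case fraction of the optimal information, over all models and all $m$, lies strictly between $0.68$ and $0.69$.
The classical guarantee $1-1/e$ is therefore not tight for greedy maximization of Gaussian information gain.
No condition on the loadings or on the size of the noise variances is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Feature selection is often carried out by ranking.
The features are ordered once, and the user keeps as many as the application allows.
The selected sets are then nested, whereas the best subsets of different sizes need not be \cite{cover1974,cover1977}.
Two questions measure the resulting loss.
How much of the value of the best $m$ features is held by the first $m$?
How far down the ranking must one go to recover all of it?

Kansabanik and Barbu \cite{kb} model each class by a latent factor model $\bx=\bmu+\bW\bgamma+\beps$ and rank its features by $\SNR_j=(\bW\bW^T)_{jj}/\sigma_j^2$.
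Their aim is to keep the features that describe the latent structure of the class, with one ranking serving every budget.
Their theory concerns the estimation of the SNRs and the separation of signal features from pure noise.
It does not compare the selected set with the best set when many features carry overlapping signal.

This paper makes that comparison in terms of the mutual information between the selected features and $\bgamma$.
With one factor the SNR ranking is optimal.
With two factors, no fixed length of prefix is enough to match the best pair of features.
The natural repair is to rank by the SNR that remains after conditioning on the features already chosen.
This is the greedy algorithm for Gaussian information gain, which is also standard in sensor selection and Gaussian process optimization \cite{shamaiah2010,srinivas2010}.

The usual analysis of this algorithm uses only submodularity.
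It gives the fraction $1-1/e\approx0.632$ with $m$ features, and a relative loss of at most $e^{-j}$ with $jm$ features \cite{nwf1978}.
For general monotone submodular functions these bounds are tight, and no budget depending only on $m$ recovers the full optimal value.
We show that the worst case for Gaussian factor models is different, and we locate it.

\noindent The paper makes the following contributions, all for Gaussian models with known parameters and independent noise.
\begin{itemize}
\item The worst-case number of ranked features needed to match the best $m$ is $q\log^*q$ up to an additive $O(m)$, where $q=\min\{m,r\}$ (Theorem \ref{thm:budget}). It does not depend on the number of features or on their SNRs.

\item With $jm$ features and $j\ge 9$, the worst-case relative loss is the reciprocal of a tower of exponentials of height $j\pm O(1)$ (Corollary \ref{cor:tower}).

\item With $m$ features, the worst-case fraction retained, over all $m$, is between $0.68$ and $0.69$ (Theorem \ref{thm:ratio}).

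\item These guarantees hold for each class ranked separately. For a greedy ranking shared by arbitrarily many classes, the classical bounds are tight (Proposition \ref{prop:shared}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Ranking and Forward Selection}
Cover \cite{cover1974} showed that the two individually best measurements need not form the best pair.
Cover and Van Campenhout \cite{cover1977} showed that, for Bayes error, Gaussian models can order the subsets in essentially any monotone way.
The SNR criterion of \cite{kb} scores each feature on its own.
We use the same model and the conditional form of the same score.
The algorithm is classical, and the contribution here is its analysis.

\subsection{Greedy Maximization of Information Gain}
The bound of Nemhauser, Wolsey and Fisher \cite{nwf1978} was applied to information gain in \cite{krause2005,shamaiah2010,srinivas2010}.
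Wolsey \cite{wolsey1982} bounded the number of greedy steps needed to reach a target value, with a factor that is logarithmic in instance-dependent quantities.
Curvature gives better constants on restricted instances \cite{conforti1984,sharma2015,svw2017}, but these constants return to $1-1/e$ as the curvature tends to one.
Ohsaka \cite{ohsaka2022} proved that the problem has no polynomial-time approximation scheme unless P${}={}$NP.
Recent work relates pivoted QR to submodularity \cite{ipsen2026} and studies greedy pivoting with blocks of measurements \cite{block2026}.
We know of no earlier guarantee above $1-1/e$ for the greedy algorithm that is uniform over Gaussian models and budgets.

\subsection{Determinant Maximization and Optimal Design}
\c{C}ivril and Magdon-Ismail \cite{civril2009} showed that greedy selection approximates the largest $m\times m$ principal minor within a factor $(m!)^2$.
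Nikolov \cite{nikolov2015} obtained $e^{m+o(m)}$ by rounding a convex relaxation, and Singh and Xie \cite{singh2020} developed rounding for D-optimal design.
These rounding methods solve one budget at a time.

The closest precedents for Theorem \ref{thm:budget} are the analyses of greedy D-optimal design by Madan et al.\ \cite{madan2019} and of greedy-type methods for enclosing ellipsoids \cite{kumar2005,todd2016}.
There, a gap of order $r\log r$ is reduced by a constant factor every $r$ steps, which leads to terms of order $r\log\log r$.
We follow the same division into rounds.
The new point is that one round replaces the gap per dimension by its logarithm, and that this rate is attained.

Two further ingredients are borrowed.
The set swept by the eigenvalues under a rank-one update is the finite-dimensional case of Krein's spectral shift function \cite{simon2005}.
Examples with geometrically decreasing pivots go back to Kahan \cite{kahan1966}.

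\section{Conditional SNR for Feature Ranking}
\label{sec:snr}
This section defines the model, the value of a subset, and the ranking.
All proofs are in the Supplementary section.

\subsection{Notations}
Matrices and vectors are written in bold.
There are $d$ features and $r$ factors, and $m$ is the size of the subset used for comparison.
Logarithms are natural, and
\[
L(t)=\log(1+t),\qquad \varphi(w)=w-1-\log w .
\]
Let $\tow(0)=1$ and $\tow(j+1)=e^{\tow(j)}$.
The iterated logarithm $\log^*t$ is the least integer $j\ge0$ with $t\le\tow(j)$.

\subsection{Low-rank Generative Model}
We assume throughout that
\begin{equation}\label{eq:model}
\bx=\bmu+\bW\bgamma+\beps,\quad \bgamma\sim\N(\bzero,\bI_r),\quad \beps\sim\N(\bzero,\bPsi),
\end{equation}
where $\bgamma$ and $\beps$ are independent, $\bPsi=\diag(\sigma_1^2,\dots,\sigma_d^2)$ is positive definite, and the parameters are known.
Put $\bv_j=\bW_{j\cdot}^T/\sigma_j$, so that $\SNR_j=\|\bv_j\|^2$.
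Twice the mutual information between $\bx_S$ and $\bgamma$ is
\begin{equation}\label{eq:f}
f(S)=\log\det\Big(\bI_r+\sum_{j\in S}\bv_j\bv_j^T\Big).
\end{equation}
We write $\OPT_m=\max_{|O|\le m}f(O)$.

Any list of vectors $\bv_j$ arises with $\bPsi=\bI_d$, so all our examples are probabilistic PCA models.
Also, \eqref{eq:f} covers every function $\log\det(\bI+\bK_{SS})$ with $\bK$ positive semidefinite of rank at most $r$.
The results therefore apply to Gaussian processes on finite sets and to Bayesian D-optimal design with scalar measurements.

\subsection{Ranking by Conditional SNR}
The unconditional SNR does not detect redundancy.

\begin{proposition}[\textbf{Unconditional SNR Ranking}]\label{prop:marginal}
Let $q=\min\{m,r\}$.
The $m$ features of largest SNR have value at least $\OPT_m/q$.
For every $k$ and $\eta>0$, there is a model in which the $k$ features of largest SNR have value at most $(1/q+\eta)\OPT_m$.
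\end{proposition}

The covariance of $\bgamma$ given $\bx_S$ is $\bC_S=(\bI_r+\sum_{j\in S}\bv_j\bv_j^T)^{-1}$.
The \emph{conditional SNR} of feature $j$ is $\bv_j^T\bC_S\bv_j$, its remaining signal variance divided by its noise variance.
Algorithm \ref{algo} ranks by this quantity.
It takes no budget as input, and each step costs $O(dr+r^2)$ operations if the scores are updated.

\begin{algorithm}[ht!]
\caption{Conditional SNR Ranking}\label{algo}
\KwIn{loadings $\bW$, noise variances $\sigma_1^2,\dots,\sigma_d^2$}
\KwOut{an ordering $j_1,\dots,j_d$ of the features}
$S_0\gets\emptyset$, \quad $\bC\gets\bI_r$\;
\For{$k=1$ \KwTo $d$}{
Choose $j_k\notin S_{k-1}$ maximizing $\bv_j^T\bC\bv_j$\;
$g_k\gets\bv_{j_k}^T\bC\bv_{j_k}$, \quad $S_k\gets S_{k-1}\cup\{j_k\}$\;
$\bC\gets\bC-\bC\bv_{j_k}\bv_{j_k}^T\bC/(1+g_k)$\;
}
\end{algorithm}

All results hold for every way of breaking ties.
We append features with zero loadings when needed, so that $S_k$ is defined for all $k$.
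We have $g_1\ge g_2\ge\cdots$ and $f(S_k)=\sum_{l\le k}L(g_l)$.

\section{Theoretical Analysis}
\label{sec:theory}
The analysis follows the signal that remains in a competing subset.
For a set $J$ of features, define
\[
\bA_k(J)=\big(\bv_i^T\bC_{S_k}\bv_j\big)_{i,j\in J}.
\]
The determinant lemma gives
\begin{equation}\label{eq:resid}
\begin{split}
f(J\cup S_k)-f(S_k)&=\log\det(\bI+\bA_k(J\setminus S_k))\\
&\le\log\det(\bI+\bA_k(J)).
\end{split}
\end{equation}
The diagonal entry of $\bA_{k-1}(J)$ for feature $j$ is at most $g_k$ if $j\notin S_{k-1}$, and is less than $1$ if $j\in S_{k-1}$.
Hadamard's inequality then gives the classical estimate
\begin{equation}\label{eq:classical}
L(g_k)\ge\big(\OPT_m-f(S_{k-1})\big)/m .
\end{equation}

Estimate \eqref{eq:classical} ignores that each step changes $\bA_k(J)$ by a matrix of rank at most one.
To use this fact, define for $\nu\ge0$
\begin{equation}\label{eq:psi}
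\chi_w(\nu)=\int_0^\nu\min\Big\{w,\frac1{1+t}\Big\}dt,\qquad \psi_w=\varphi(w)+\chi_w ,
\end{equation}
where $w\in[0,1]$ for $\chi_w$ and $w\in(0,1]$ for $\psi_w$.
The function $\psi_w$ equals $L$ for $\nu\ge1/w-1$ and follows the tangent line below that point.
It is concave, $\psi_w\ge L$, and $\psi_1=L$.

\begin{lemma}[\textbf{Effect of One Selected Feature}]\label{lem:step}
Let $\bA=\bA_{k-1}(J)$, $\bA'=\bA_k(J)$ and $\delta=\tr\bA-\tr\bA'$.
For $w\in(0,1]$ and $0<T\le g_k$,
\begin{multline}\label{eq:step}
\tr\psi_w(\bA)-\tr\psi_w(\bA')\\
\le\psi_w(\delta+\delta/T)-\psi_w(\delta/T)+L(g_k)-L(T).
\end{multline}
\end{lemma}

\noindent
A selected feature can thus remove much of the information in $J$ only by also removing much of the trace, and the greedy rule bounds the trace.

\subsection{The Budget Needed to Match the Best Subset}
Let $N(m,r)$ be the least $k$ such that $f(S_k)\ge\OPT_m$ in every model \eqref{eq:model} with at most $r$ factors.

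\begin{theorem}[\textbf{Iterated-Logarithm Budget}]\label{thm:budget}
For all $m,r\ge1$, with $q=\min\{m,r\}$,
\begin{equation}
q(\log^*q-4)<N(m,r)\le q\log^*q+7m .
\end{equation}
In particular, $N(m,r)/m=\log^*m+O(1)$ when $r\ge m$.
\end{theorem}

The upper bound comes from the following estimate for a round of $q$ steps.

\begin{lemma}[\textbf{Effect of One Round}]\label{lem:round}
Let $q$ be an integer with $\min\{m,r\}\le q\le m$, and let $B=1+2L(m/q)$.
For $t\ge0$ put $G=f(S_{t+q})-f(S_t)$.
Then
\begin{equation}\label{eq:round}
\OPT_m-f(S_{t+q})\le q\big(B+\min\{\log q,\,L(G/q)\}\big).
\end{equation}
\end{lemma}

\noindent\textbf{Why the iterated logarithm appears.}
As long as the ranking is behind the best subset, $G$ is smaller than the gap at the start of the round.
By \eqref{eq:round}, each round then replaces the gap per dimension by its logarithm, up to the term $B$.
After $\log^*q$ rounds the gap is $O(m)$.
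Lemma \ref{lem:step} shows that the next $O(m)$ features collect enough information absent from the best subset to close the gap entirely.

\noindent\textbf{Implications for feature selection.}
For $q\le3.8\times10^6$ we have $\log^*q\le3$, so $3q+7m\le10m$ ranked features suffice.
The lower bound takes effect only at sizes far beyond any application.
Its role is to show that $\log^*$ cannot be replaced by a constant.

\begin{corollary}[\textbf{Loss with a Multiple of the Budget}]\label{cor:tower}
Let $\Lambda_j$ be the supremum of $1-f(S_{jm})/\OPT_m$ over all $m$ and all models \eqref{eq:model} with $\OPT_m>0$.
For $j\ge9$,
\begin{equation}
\frac1{\tow(j+2)}\le\Lambda_j\le\frac1{\tow(j-8)} .
\end{equation}
\end{corollary}

\noindent
For general monotone submodular functions, the corresponding quantity is $e^{-j}$.

\subsection{The Information Retained at Equal Budget}
Let $\alpha$ be the infimum of $f(S_m)/\OPT_m$ over all $m$ and all models \eqref{eq:model} with $\OPT_m>0$.

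\begin{theorem}[\textbf{Worst-Case Information Ratio}]\label{thm:ratio}
In every model \eqref{eq:model} and for every $m$,
\begin{equation}\label{eq:ratio}
\OPT_m\le1.47\,f(S_m).
\end{equation}
There are models with $r=m$ and $d=2m$ in which $f(S_m)<0.69\,\OPT_m$.
Hence $0.68<\alpha<0.69$.
\end{theorem}

\noindent
The proof of \eqref{eq:ratio} uses Lemma \ref{lem:step} to reduce the matrix problem to a scalar one.
The scalar problem is settled by convexity and finitely many elementary evaluations, all listed in Table \ref{tab:H}.

\noindent\textbf{Behavior at high SNR.}
Put $c=f(S_m)/m$.
Lemma \ref{lem:round} with $q=m$ and $t=0$ gives
\begin{equation}\label{eq:high}
\OPT_m/m\le c+\log(1+c)+2.39 .
\end{equation}
The retained fraction therefore tends to one as $c\to\infty$, uniformly in $m$, $r$ and $d$.
The worst case occurs at moderate SNR.

\noindent\textbf{An open problem.}
We have not determined $\alpha$ exactly.
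The proof of \eqref{eq:ratio} uses only that each selected feature scores at least as well as the average competitor.
An exact value may also require the constraints that earlier steps place on features selected later.

\section{Multi-class Feature Selection}
\label{sec:multi}
In the design of \cite{kb}, every class has its own model and its own ranking.
Theorems \ref{thm:budget} and \ref{thm:ratio} then hold for each class separately, and adding a class changes neither the earlier rankings nor their guarantees.

One could instead build a single ranking that greedily maximizes the average $\bar f$ of the functions \eqref{eq:f} over the classes.
The improvements are then lost.

\begin{proposition}[\textbf{Shared Rankings}]\label{prop:shared}
For $m\ge2$, $k\ge1$ and $\eta>0$, there is a finite collection of one-factor class models for which the first $k$ features $\bar S_k$ of the shared greedy ranking satisfy
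\[
\bar f(\bar S_k)\le\Big(1-\big(1-\tfrac1m\big)^k+\eta\Big)\max_{|O|\le m}\bar f(O).
\]
\end{proposition}

\section{Conclusion}
This paper compared the conditional SNR ranking with the best feature subsets of a Gaussian latent factor model.
In the worst case, the ranking needs $q\log^*q+O(m)$ features to match the best $m$, and it retains between $68\%$ and $69\%$ of the optimal information when the budgets are equal.
Both results rest on the fact that a scalar feature acts on the posterior covariance through a rank-one update.

The results have three limitations.
They take the parameters as known, so for a fitted model they describe the fitted information and do not account for estimation error.
They measure information about the factors of one class, not classification accuracy.
Finally, the worst-case examples concern Algorithm \ref{algo}, and other rankings may do better.

\section{Supplementary}
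Unless a model is being constructed, $O$ denotes a set with $|O|=m$ and $f(O)=\OPT_m$.
We call step $k$ an \emph{inside step} if $j_k\in O$, and an \emph{outside step} otherwise.

\subsection{Proofs of the Basic Estimates}

\begin{proof}[Proof of Proposition \ref{prop:marginal}]
Let $s$ be the sum of the $m$ largest SNRs.
The corresponding features have value at least $L(s)$.
The matrix $\sum_{j\in O}\bv_j\bv_j^T$ has rank at most $q$ and trace at most $s$, so $f(O)\le qL(s)$.

For the second claim, take $k$ copies of $\sqrt{2a}\,\be_1$ together with $\sqrt a\,\be_1,\dots,\sqrt a\,\be_q$.
The ratio is at most $L(2ka)/(qL(a))$, which tends to $1/q$ as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $g=g_k$.
If $\delta=0$, then $\bA=\bA'$ and there is nothing to prove.
Let $\delta>0$.

Let $\bU$ have columns $\bC_{S_{k-1}}^{1/2}\bv_j$ for $j\in J$.
The update in Algorithm \ref{algo} gives, for some unit vector $\bz$,
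\[
\bA=\bU^T\bU,\qquad \bA'=\bU^T\Big(\bI-\frac{g}{1+g}\bz\bz^T\Big)\bU .
\]
The two matrices have the same rank $p$, and their positive eigenvalues interlace: $\lambda_1\ge\lambda_1'\ge\dots\ge\lambda_p\ge\lambda_p'>0$.
Let $\bP$ project onto the column space of $\bU$.
The thin singular value decomposition of $\bU$ shows that
\[
\prod_{i\le p}\frac{\lambda_i'}{\lambda_i}=1-\frac g{1+g}\|\bP\bz\|^2\ge\frac1{1+g}.
\]
Thus the disjoint union $E=\bigcup_i(\lambda_i',\lambda_i)$ satisfies
\[
\int_Ed\nu=\delta,\qquad \int_E\frac{d\nu}\nu\le L(g).
\]
The left side of \eqref{eq:step} equals $\int_Eh(\nu)\,d\nu/\nu$, where
\[
h(\nu)=\nu\psi_w'(\nu)=\min\{w\nu,\ \nu/(1+\nu)\}.
\]
The function $h$ is concave and nondecreasing, with $h(0)=0$ and $h\le1$.

Put $x=\delta/g$ and $I=(x,x(1+g))$.
This interval has length $\delta$, and $\int_Id\nu/\nu=L(g)$.
Let $\ell$ be the affine function that agrees with $h$ at the endpoints of $I$.
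By concavity, $h\ge\ell$ on $I$, $h\le\ell$ outside $I$, and $\ell(0)\ge0$.
Hence
\[
\int_E\frac{h-\ell}{\nu}\,d\nu\le\int_I\frac{h-\ell}{\nu}\,d\nu,\qquad
\int_E\frac{\ell}{\nu}\,d\nu\le\int_I\frac{\ell}{\nu}\,d\nu .
\]
Adding these proves \eqref{eq:step} for $T=g$.

For smaller $T$, put $x=\delta/T$ and note that
\begin{multline*}
\frac{d}{dT}\big[\psi_w(\delta+\delta/T)-\psi_w(\delta/T)\big]\\
=\frac1T\Big(h(x)-\frac{h(x(1+T))}{1+T}\Big)\le\frac{h(x)}{1+T}\le L'(T).
\end{multline*}
So the right side of \eqref{eq:step} is nonincreasing in $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Put $\omega=m/q$, $u_k=1+g_{t+k}$, $R_k=\tr\bA_{t+k}(O)$ and $\delta_k=R_{k-1}-R_k$.
Then $u_1\ge\dots\ge u_q\ge1$, $G=\sum_{k\le q}\log u_k$, and $R_k\le R_{k-1}\le mu_k$.
All the matrices $\bA_{t+k}(O)$ have rank at most $q$.
By monotonicity of $f$ and \eqref{eq:resid},
\[
\OPT_m-f(S_t)\le q\log u_q+\log\det\big(\bI+\bA_t(O)/u_q\big).
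\]
The matrix $\bA_t(O)$ is the sum of $\bA_{t+q}(O)$ and $q$ positive semidefinite matrices of rank at most one, with traces $\delta_k$.
The function $\log\det(\bI+\cdot)$ is subadditive on positive semidefinite matrices.
Also $\log\det(\bI+\bA_{t+q}(O)/u_q)\le qL(\omega)$ by Jensen's inequality.
Therefore
\[
\OPT_m-f(S_t)\le qL(\omega)+\sum_{k=1}^q\log(u_q+\delta_k).
\]
Subtracting $G$ and using $u_q\le u_k$ gives
\begin{equation}\label{eq:r1}
\OPT_m-f(S_{t+q})\le qL(\omega)+\sum_{k=1}^qL(\delta_k/u_k).
\end{equation}
Each term of the sum is at most $L(m)\le L(\omega)+\log q$.
This proves the first bound in \eqref{eq:round}.

For the second, $k/u_k$ is increasing in $k$.
Set $u_0=u_1$.
Summation by parts and the inequality $1-s\le-\log s$ give
\begin{align*}
\sum_{k=1}^q\frac{k\delta_k}{u_k}
&\le\sum_{k=1}^qR_{k-1}\Big(\frac k{u_k}-\frac{k-1}{u_{k-1}}\Big)\\
&\le m\sum_{k=1}^q\Big(1+(k-1)\log\frac{u_{k-1}}{u_k}\Big)\le m(q+G).
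\end{align*}
Using $q^q/q!\le e^q$ and Jensen's inequality,
\begin{align*}
\sum_{k=1}^qL(\delta_k/u_k)
&=\log\frac{q^q}{q!}+\sum_{k=1}^q\log\Big(\frac kq+\frac{k\delta_k}{qu_k}\Big)\\
&\le q+qL\big(\omega(1+G/q)\big)\\
&\le q\big(1+L(\omega)+L(G/q)\big).
\end{align*}
Substituting in \eqref{eq:r1} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:budget} and Corollary \ref{cor:tower}}

\begin{proof}[Proof of the upper bound]
We prove a slightly stronger statement.
For every integer $q$ with $\min\{m,r\}\le q\le m$,
\begin{equation}\label{eq:strong}
f(S_{jq+7m})\ge\OPT_m\quad\text{for } j=\log^*\min\Big\{q,\frac{\OPT_m}q\Big\}.
\end{equation}
If $q=1$, then $m=1$ or $r=1$, and $S_m$ is optimal.
Let $q\ge2$, and suppose that $f(S_{jq+7m})<\OPT_m$.

\emph{Step 1: reducing the gap to $O(m)$.}
Put $D_i=(\OPT_m-f(S_{iq}))/q$ and $E_i=\max\{1,D_i-2B\}$.
For $i<j$, the gain $G$ of round $i+1$ is less than $qD_i$.
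Since $B\ge1+2\log2$, we have $\log(2+2B)\le B$.
Lemma \ref{lem:round} gives
\[
D_{i+1}\le B+\log\big((2+2B)E_i\big)\le2B+\log E_i .
\]
Hence $E_{i+1}\le\max\{1,\log E_i\}$.
We also have $E_0\le\max\{1,\OPT_m/q\}$.
By the other bound in \eqref{eq:round}, $E_1\le\max\{1,\log q\}$.
It follows that $E_j=1$.
The function $(3+4L(\omega))/\omega$ is decreasing, so
\[
\OPT_m-f(S_{jq})\le q(1+2B)\le(3+4\log2)m<5.8m .
\]

\emph{Step 2: reducing the conditional SNRs.}
By \eqref{eq:classical}, after $2m$ more steps the gap is less than $5.8e^{-2}m<0.785m$.
The next $m$ steps gain less than this in total, so the last of them has $L(g_k)<0.785$.
Thus $1+g_k<2.2$ for all $k\ge jq+3m$.

\emph{Step 3: closing the gap.}
Let $k^*=jq+7m$, and define
\[
Z_k=f(O\cup S_k)-f(O),\qquad T_k=\tr\bA_k(O\setminus S_k)/m .
\]
The sequence $Z_k$ is nonnegative and nondecreasing.
The sequence $T_k$ is nonincreasing, and $T_{k-1}\le g_k$.
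Put $\tau=T_{k^*}$.
By \eqref{eq:resid},
\begin{equation}\label{eq:gap}
\OPT_m-f(S_{k^*})\le m\tau-Z_{k^*} .
\end{equation}
In particular $\tau>0$.

Among the last $4m$ steps, choose $3m$ outside steps.
For such a step let $g=g_k$, $\delta_k=m(T_{k-1}-T_k)$ and $x=\delta_k/g$.
Apply Lemma \ref{lem:step} with $J=O\setminus S_k$, $w=1$ and $T=g$.
It gives
\begin{align*}
Z_k-Z_{k-1}&\ge\log\frac{(1+g)(1+x)}{1+x(1+g)}\ge\frac{g}{(1+g)(1+x)}\\
&=\frac{g^2}{(1+g)(g+\delta_k)}\ge\frac{T_{k-1}^2}{2.2\,(T_{k-1}+\delta_k)} .
\end{align*}
Summing over the chosen steps,
\[
\sum\frac{T_{k-1}+\delta_k}{T_{k-1}^2}\le\frac{3m}\tau+m\int_\tau^\infty\frac{dT}{T^2}=\frac{4m}\tau .
\]
By the Cauchy--Schwarz inequality, $Z_{k^*}\ge(3m)^2\tau/(2.2\cdot4m)>m\tau$.
With \eqref{eq:gap}, this contradicts our assumption and proves \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of the lower bound]
We build $\ell$ levels of features, each a basis of the latent space.
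The ranking will take all of them before a better basis.

\emph{Step 1: construction.}
Let $b_1=8$ and $b_{i+1}=b_i2^{b_i}$.
These are powers of two, and $b_i^2\le b_{i+1}\le e^{b_i}$.
Hence $b_i\le\tow(i+1)$ and $\Pi_\ell:=b_1\cdots b_\ell\le b_\ell^2$.
For an integer $h\ge1$, take the latent space
\[
\RR^{b_1}\otimes\dots\otimes\RR^{b_\ell}\otimes\RR^h,
\]
of dimension $n=h\Pi_\ell$.
Its standard basis vectors $\be_p$ are indexed by $p=(p_1,\dots,p_{\ell+1})$.

For $1\le i\le\ell$ and $1\le s\le b_i$, put $a_{i,s}=(b_i/2)2^{b_i-s}$.
These numbers halve from $a_{i,1}=b_{i+1}/4$ down to $b_i/2$.
Let $\bD_i$ be diagonal with entry $1+a_{i,p_i}$ at $p$.
Let $\bQ_i$ act as a normalized Hadamard matrix on the $i$-th tensor factor and as the identity on the others.
Define
\[
\bF_\ell=\bI,\qquad \bF_{i-1}=\bF_i\bD_i^{1/2}\bQ_i .
\]
The features of level $i\ge1$ and of level $0$ are
\[
\bv_{i,p}=\sqrt{a_{i,p_i}}\,\bF_i\be_p,\qquad \bv_{0,p}=\sqrt2\,\bF_0\be_p .
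\]
Block $s$ of level $i\ge1$ consists of the features with $p_i=s$.
Since
\[
\bF_i\bF_i^T+\sum_p\bv_{i,p}\bv_{i,p}^T=\bF_i\bD_i\bF_i^T=\bF_{i-1}\bF_{i-1}^T,
\]
the posterior precision after selecting all levels above $i$ is $\bF_i\bF_i^T$.

\emph{Step 2: the order of selection.}
We claim the following for $i\ge1$.
If the selected set consists of all levels above $i$ and blocks $1,\dots,s-1$ of level $i$, then every feature $\bv$ of a level below $i$ has conditional SNR less than $a_{i,s}$.

We use induction on $i$.
Let $\by=\bF_{i-1}^{-1}\bv$, so that $\|\by\|^2$ is the conditional SNR of $\bv$ at the start of level $i-1$.
Then $\|\by\|^2\le b_i/4$.
This holds by definition if $\bv$ has level $i-1$, and by the induction hypothesis with $s=1$ otherwise.

The matrices $\bD_{i'}$ and $\bQ_{i'}$ with $i'<i$ do not act on the $i$-th tensor factor.
So $\by$ is supported on a single value of $p_i$.
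Consequently $\bQ_i\by$ has squared norm $\|\by\|^2/b_i$ on each of the $b_i$ blocks of coordinates.
As $\bF_i^{-1}\bv=\bD_i^{1/2}\bQ_i\by$, the conditional SNR of $\bv$ is
\[
\frac{\|\by\|^2}{b_i}\Big(s-1+\sum_{s'\ge s}(1+a_{i,s'})\Big)<\frac{b_i}4+\frac{a_{i,s}}2\le a_{i,s}.
\]
This proves the claim.

After multiplication by $\bF_i^{-1}$, the features of level $i$ are orthogonal.
While level $i$ is being selected, each therefore keeps the conditional SNR $a_{i,p_i}$ until it is chosen.
Selecting part of a block can only lower the scores of the other features.
So Algorithm \ref{algo} takes levels $\ell,\dots,1$ in turn, block by block, however ties are broken.
If $O_0$ is level $0$, then $|O_0|=n$ and
\begin{equation}\label{eq:lower}
\begin{split}
f(O_0)&=\log\det(\bI+2\bF_0\bF_0^T)\\
&>n\log2+\log\det(\bF_0\bF_0^T)=n\log2+f(S_{\ell n}).
\end{split}
\end{equation}

\emph{Step 3: choice of parameters.}
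The bound is trivial if $\log^*q\le4$.
Otherwise let $\ell=\log^*q-3$.
Then
\[
\ell\,\Pi_\ell\le b_\ell^3\le e^{b_\ell}\le\tow(\ell+2)<q .
\]
Take $h=\lfloor q/\Pi_\ell\rfloor$.
Then $n\le q$ and $\ell n>\ell q-\ell\,\Pi_\ell>q(\log^*q-4)$.
Since $\OPT_m\ge f(O_0)$, inequality \eqref{eq:lower} gives $N(m,r)>\ell n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tower}]
Suppose $f(S_{jm})<\OPT_m$, and put $c=\OPT_m/m$.
By \eqref{eq:strong} with $q=m$, we have $\log^*c>j-7$.
So $c>\tow(j-7)\ge e^e$.
By Lemma \ref{lem:round} with $q=m$ and $t=0$, the relative loss is at most $(2.39+L(c))/c$.

The function $(2.39+L(c))(\log c)/c$ is decreasing for $c\ge e^e$, and is less than $1$ at $e^e$.
The relative loss is therefore at most $1/\log c<1/\tow(j-8)$.

For the other bound, use the construction above with $\ell=j$ and $m=n$.
Every feature has SNR at most $a_{j,1}=b_{j+1}/4$.
Hence $f(O_0)/n\le\log b_{j+1}\le\tow(j+1)$.
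By \eqref{eq:lower}, the relative loss is at least $(\log2)/\tow(j+1)\ge1/\tow(j+2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}
Let $K=1.47$.
We first state the scalar inequality to which the problem reduces, and prove it after the reduction.

\begin{lemma}[\textbf{Scalar Certificate}]\label{lem:cert}
For every $\tau>0$ there are $w\in(0,1]$, $\kappa\in\RR$ and a measurable function $H\ge0$ on $[\tau,\infty)$ with the following properties.
For all $T\ge\tau$ and $x\ge0$,
\begin{equation}\label{eq:a}
\psi_w(x(1+T))-\psi_w(x)\le KL(T)+\kappa+xH(T),
\end{equation}
and
\begin{equation}\label{eq:b}
\psi_w(\tau)+\kappa+\int_\tau^\infty H(T)\frac{dT}T\le0 .
\end{equation}
If $\tau\le1.65$, one can take $w=1$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:ratio}]
We distinguish two cases.
\begin{itemize}
\item If $g_m\ge1$, let $J_k=O$ for all $k$.
\item If $g_m<1$, let $J_k=O\setminus S_k$.
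\end{itemize}
Write $\bA_k=\bA_k(J_k)$, $n_k=|J_k|$ and $T_k=\tr\bA_k/n_k$.
If $J_m$ is empty or $T_m=0$, then \eqref{eq:resid} gives $f(O)\le f(S_m)$.
So assume $\tau:=T_m>0$.

In both cases, every diagonal entry of $\bA_{k-1}$ is at most $g_k$ for $k\le m$.
Moreover $T_k\le T_{k-1}$, because a step lowers all diagonal entries and can delete only a largest one.
Hence $\tau\le T_k\le T_{k-1}\le g_k$.

Take the certificate of Lemma \ref{lem:cert} for this $\tau$.
In the second case $\tau<1$, and we take $w=1$.
Setting $x=0$ and $T=\tau$ in \eqref{eq:a} shows that $KL(\tau)+\kappa\ge0$.
Define
\[
V(T)=\psi_w(\tau)+\int_\tau^TH(t)\frac{dt}t,\qquad \Phi_k=\tr\psi_w(\bA_k)-n_kV(T_k).
\]
We claim that, for $1\le k\le m$,
\begin{equation}\label{eq:pot}
\Phi_{k-1}-\Phi_k\le KL(g_k)+\kappa .
\end{equation}

Suppose first that $J_k=J_{k-1}$, and let $\delta=n_k(T_{k-1}-T_k)$.
If $\delta=0$, the left side of \eqref{eq:pot} is zero and the right side is nonnegative.
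If $\delta>0$, apply Lemma \ref{lem:step} and then \eqref{eq:a} with $x=\delta/T$.
Since $K\ge1$, for every $T\in[T_k,T_{k-1}]$ we obtain
\[
\tr\psi_w(\bA_{k-1})-\tr\psi_w(\bA_k)\le KL(g_k)+\kappa+\delta\,\frac{H(T)}T .
\]
Averaging over this interval turns the last term into $n_k(V(T_{k-1})-V(T_k))$, which gives \eqref{eq:pot}.

Otherwise we have an inside step in the second case, so $w=1$ and $n_k=n_{k-1}-1$.
The set $O\cup S_k$ equals $O\cup S_{k-1}$.
By \eqref{eq:resid}, $\tr\psi_1(\bA_{k-1})-\tr\psi_1(\bA_k)=L(g_k)$.
As $V$ is nondecreasing and at least $L(\tau)$,
\[
\Phi_{k-1}-\Phi_k\le L(g_k)-L(\tau)\le K\big(L(g_k)-L(\tau)\big).
\]
Since $-KL(\tau)\le\kappa$, this gives \eqref{eq:pot} again.

Finally, $\Phi_m\le0$ by Jensen's inequality.
Summing \eqref{eq:pot} and using $\psi_w\ge L$ and \eqref{eq:b},
\[
f(O)\le\tr\psi_w(\bA_0)\le Kf(S_m)+m\big(V(T_0)+\kappa\big)\le Kf(S_m).\qedhere
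\]
\end{proof}

\begin{table*}[t]
\centering
\caption{Upper bounds on $H_{w,c}(T)$, rounded up. Starred entries use \eqref{eq:H2}, zeros use $\Delta\le0$, and the other entries use \eqref{eq:H1}. Dashes mark entries that are not needed.}
\label{tab:H}
\begin{tabular}{l|ccccccccccc}
\toprule
$T$ & 1.65 & 2 & 2.4 & 2.9 & 4 & 5.2 & 8 & 14 & 24 & 49 & 139\\
\midrule
$uy$ (approximate) & -- & .77175 & .68899 & .61805 & .52087 & .45663 & .37103 & .28543 & .22224 & .15954 & .09809\\
\midrule
$w=0,\ c=1$ & -- & -- & -- & -- & -- & .457 & .372 & .286 & .223 & .160 & .099\\
$w=0.11,\ c=1$ & -- & -- & -- & .509 & .411 & .347 & .262 & .176 & .113 & .050 & 0\\
$w=0.2,\ c=1$ & -- & .572 & .489 & .419 & .321 & .257 & .172 & .086 & .025$^*$ & 0 & 0\\
$w=0.34,\ c=1$ & -- & .432 & .349 & .279 & .181 & .119$^*$ & .048$^*$ & .006$^*$ & 0 & 0 & 0\\
$w=1,\ c=1.2$ & .437$^*$ & .288$^*$ & .203$^*$ & .142$^*$ & .075$^*$ & .040$^*$ & .009$^*$ & 0 & 0 & 0 & 0\\
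\bottomrule
\end{tabular}
\end{table*}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Write $u=1+T$ and $\theta=T/u$.
For $w\in[0,1]$ and $c>0$, define
\begin{align*}
M(x)&=\log(1+xu)-\chi_w(x)-K\log u+c,\\
H_{w,c}(T)&=\sup_{x>0}M(x)/x .
\end{align*}
Letting $x\to\infty$ shows that $H_{w,c}\ge0$.
For fixed $x$, the quantity $M(x)$ is convex in $w$, and it is convex and decreasing in $\log u$.
So $H_{w,c}$ is convex in $w$, and it is convex and nonincreasing in $\log u$.

\emph{Step 1: a family satisfying \eqref{eq:a}.}
Suppose that $w>0$ and
\begin{equation}\label{eq:adm}
\varphi(w)+c\le KL(\tau).
\end{equation}
Take $\kappa=-\varphi(w)-c$ and $H=H_{w,c}$.
Inequality \eqref{eq:a} holds at $x=0$ by \eqref{eq:adm}.
For $x>0$ with $xu\ge1/w-1$, it is the definition of $H_{w,c}$.
In between, both sides are affine in $x$, so \eqref{eq:a} holds for all $x\ge0$.
Condition \eqref{eq:b} becomes
\begin{equation}\label{eq:b2}
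\chi_w(\tau)+\int_\tau^\infty H_{w,c}(T)\frac{dT}T\le c .
\end{equation}

\emph{Step 2: pointwise bounds.}
For $T\ge1$, let $y\in(0,1)$ solve $y-\log y=K\log u$.
Then
\begin{equation}\label{eq:H1}
H_{w,1}(T)\le uy-w\qquad\text{if } w\le(1-w)uy .
\end{equation}
Indeed, for $x\le1/w-1$ (for all $x$ if $w=0$), the tangent inequality $\log(1+xu)\le\varphi(y)+yxu$ gives $M(x)\le x(uy-w)$.
For larger $x$,
\[
M'(x)\le\frac1x-\frac1{1+x}\le\frac w{1-w}-w\le uy-w .
\]

For a second bound, let $w>0$, $\Delta=c+\varphi(w)-(K-1)\log u$ and $\mu=1-\theta/2$.
We have $\chi_w\ge L-\varphi(w)$, and $\log(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$.
With $a=x+1$ and $b=x+1/u$, these give $M(x)\le\Delta-\theta/(x+\mu)$.
Thus $H_{w,c}(T)=0$ if $\Delta\le0$.
If $0<\mu\Delta\le\theta$, then
\begin{equation}\label{eq:H2}
H_{w,c}(T)\le\big(\sqrt\theta-\sqrt{\theta-\mu\Delta}\big)^2/\mu^2 .
\end{equation}
To see this, call the right side $z$ and note that $zx+\theta/(x+\mu)\ge2\sqrt{z\theta}-z\mu=\Delta$.
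Table \ref{tab:H} lists the values of these bounds that we need.

\emph{Step 3: integration.}
We have $dT/T=\theta^{-1}d(\log u)$.
Both $H_{w,c}$ and $1/\theta$ are nonnegative, nonincreasing and convex in $\log u$, so their product is convex.
The trapezoidal rule in $\log u$, applied to $H_{w,c}/\theta$ at the nodes of Table \ref{tab:H}, therefore bounds the integrals from above.

Only the row $w=0$ has a tail beyond $T=139$.
There $uy=u^{1-K}e^y$ with $y$ decreasing, so the tail is at most $0.099\cdot(140/139)/0.47<0.2122$.
With
\[
F(w,t)=wt+\int_t^\infty H_{w,1}(T)\frac{dT}T,
\]
the trapezoidal sums give
\begin{equation}\label{eq:num}
\begin{aligned}
F(0,\,5.2)&\le0.987, & F(0.11,\,5.2)&\le0.991,\\
F(0.11,\,2.9)&\le0.987, & F(0.2,\,2.9)&\le0.982,\\
F(0.2,\,2)&\le0.985, & F(0.34,\,2)&\le0.980,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:num2}
L(1.65)+\int_{1.65}^\infty H_{1,1.2}(T)\frac{dT}T\le1.187<1.2 .
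\end{equation}
Since $F$ is convex in $w$, \eqref{eq:num} shows that every $w\in[0,0.34]$ has some $t>0$ with $F(w,t)\le1$.

\emph{Step 4: the range $\tau>1.65$.}
Take $c=1$, and let $w\in(0,1)$ solve $\varphi(w)+1=KL(\tau)$.
Then \eqref{eq:adm} holds.
Also $w<0.34$, because $KL(1.65)>1.43>\varphi(0.34)+1$.

For $T\ge\tau$, the inequality $\log(1+xu)\le\varphi(w)+\chi_w(x)+wxT$ gives $H_{w,1}(T)\le wT$.
For $T\le\tau$, evaluating $M$ at $x=(1/w-1)/u$ gives $H_{w,1}(T)\ge wT$.
Hence $F(w,t)$ is smallest at $t=\tau$, and Step 3 gives $F(w,\tau)\le1$.
As $\chi_w(\tau)\le w\tau$, condition \eqref{eq:b2} follows.

\emph{Step 5: the range $\tau\le1.65$.}
For $\tau_0=1.65$, take $w=1$ and $c=1.2$.
Then \eqref{eq:adm} holds, and \eqref{eq:num2} gives \eqref{eq:b2}.
Call the resulting certificate $(\kappa_0,H_0)$.

Now let $\tau=s\tau_0$ with $s<1$, and put $\rho(t)=L(t)/L(t/s)$.
This function is nondecreasing, because $tL'(t)/L(t)$ is decreasing.
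For $w=1$, the left side of \eqref{eq:a} equals $L(\xi T)$ with $\xi=x/(1+x)$.
For $T\ge\tau$,
\begin{align*}
L(\xi T)-KL(T)&\le\rho(T)\big(L(\xi T/s)-KL(T/s)\big)\\
&\le\rho(\tau)\big(L(\xi T/s)-KL(T/s)\big)\\
&\le\rho(\tau)\big(\kappa_0+xH_0(T/s)\big).
\end{align*}
The second line holds because the bracket is negative.
So \eqref{eq:a} holds with $\kappa=\rho(\tau)\kappa_0$ and $H(T)=\rho(\tau)H_0(T/s)$.
The left side of \eqref{eq:b} is $\rho(\tau)$ times its value at $\tau_0$, so \eqref{eq:b} holds as well.
\end{proof}

\begin{proof}[Proof of the upper bound on $\alpha$]
Let $m$ be a power of two and $s_0=e^{-3/2}$.
For $1\le k\le m+1$, put
\[
\gamma_k=3/t_k^2,\qquad t_k=s_0+(1-s_0)(k-1)/m .
\]
For $k\le m$, put $a_k=m(\gamma_k-\gamma_{k+1})(1+\gamma_k)/\gamma_k$.
The model has $r=m$ and two groups of features.
The first group consists of $\sqrt{\gamma_k}\,\be_k$ for $k\le m$.
The second group, $O_0$, consists of the columns of $\diag(\sqrt{a_1},\dots,\sqrt{a_m})\,\bQ$, where $\bQ$ is a normalized Hadamard matrix.

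After the first $k-1$ features of the first group have been selected, every member of $O_0$ has conditional SNR
\[
\frac1m\Big(\sum_{l<k}\frac{a_l}{1+\gamma_l}+\sum_{l\ge k}a_l\Big)
=\sum_{l=1}^m\frac{\gamma_l-\gamma_{l+1}}{\gamma_l}+\gamma_k-\gamma_{m+1}.
\]
The last sum is less than $\log(\gamma_1/\gamma_{m+1})=3=\gamma_{m+1}$, so this score is less than $\gamma_k$.
The ranking therefore selects the first group.
We get $f(S_m)=\sum_{k\le m}L(\gamma_k)$, while $f(O_0)=\sum_{k\le m}L(a_k)$.

Put $b=2(1-s_0)$ and $z(s)=s^3/(b(3+s^2))$.
As $m\to\infty$, the Riemann sums show that $f(S_m)/f(O_0)\to X/(X+Y)$, where
\begin{align*}
X&=\int_{s_0}^1L(3/s^2)\,ds\\
&=\Big[sL(3/s^2)+2\sqrt3\arctan\frac s{\sqrt3}\Big]_{s_0}^1<1.8381,\\
Y&=\int_{s_0}^1\Big(\log\frac bs+L(z(s))\Big)ds .
\end{align*}
Direct integration gives
\begin{align*}
\int_{s_0}^1\log\frac bs\,ds&=(1-s_0)\log b+1-\frac52s_0>0.7845,\\
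\int_{s_0}^1z\,ds&=\frac1{2b}\Big(1-s_0^2-3\log\frac4{3+s_0^2}\Big)>0.0439 .
\end{align*}
On $[0,1]$ we have $z(s)\le s^{5/2}/(4b)$, so $\frac12\int_{s_0}^1z^2\,ds\le1/(192b^2)<0.0022$.
Since $L(z)\ge z-z^2/2$, it follows that $Y>0.8262$.
Hence $X/(X+Y)<1.8381/2.6643<0.69$, and every sufficiently large power of two $m$ gives the required model.
\end{proof}

\subsection{Proof of Proposition \ref{prop:shared}}
\begin{proof}
We embed the standard tight example for maximum coverage.
Index the classes by $(c_0,\dots,c_k)\in\{1,\dots,m\}^{k+1}$, and fix $\zeta>0$.
For $i\le m$, feature $i$ has SNR $a$ in the classes with $c_0=i$.
For $l\le k$, feature $m+l$ has SNR $a^{1+\zeta}$ in the classes with $c_l=1$.
All other loadings are zero.

As $a\to\infty$, the quantity $\bar f(S)/\log a$ tends to the class average of the largest exponent of $a$ present in $S$, taken as zero if there is none.
Suppose that $l$ features of the second kind have been selected, and let $\pi=(1-1/m)^l$.
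In the limit, another feature of that kind gains $(1+\zeta)\pi/m$, and a feature of the first kind gains $\pi/m$.
So for large $a$ the ranking begins with all $k$ features of the second kind.

Their limiting value is $(1+\zeta)(1-(1-1/m)^k)$, while that of $\{1,\dots,m\}$ is $1$.
Taking $\zeta<\eta$ and $a$ large proves the claim.
\end{proof}

\end{document}
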